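# SOLVING LIPSCHITZ MONOTONE VARIATIONAL INEQUALITIES BY LINEAR PROGRAMS AT ACTUAL COSTS: A SHARP BOUND ON ROUNDS AND A POLYNOMIAL BOUND ON CALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marcotte's gap-descent algorithm solves linear programs only at the cost vectors of convex combinations of points it has already generated. We study how far methods of this kind can be improved when the cost mapping is monotone and Lipschitz on a ball of $R^n$ containing the feasible set. For $n\ge 8$ and $\varepsilon\le(160n)^{-2}$, the worst-case number of rounds of simultaneous linear programs needed to reduce the normalized gap to $\varepsilon$ is $\Theta(n\log(1/\varepsilon))$. We also show that a total of $O(n^9\log^5(n/\varepsilon))$ linear programs suffices. Computations with the cost mapping are not counted.

## RÉSUMÉ

Nous étudions les méthodes qui ne résolvent de programmes linéaires qu'aux coûts de combinaisons convexes de points déjà engendrés. Pour un opérateur monotone et lipschitzien sur une boule contenant le domaine, $n\ge8$ et $\varepsilon$ assez petit, il faut au pire $\Theta(n\log(1/\varepsilon))$ étapes parallèles. Un nombre total de programmes linéaires polynomial en $n$ et $\log(1/\varepsilon)$ suffit.

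Key words: variational inequalities, gap function, column generation, lower bounds

## INTRODUCTION

Many algorithms for traffic assignment alternate two operations. They form a flow from the all-or-nothing assignments found so far, and they compute shortest paths at the costs this flow produces. We call them *actual-cost methods*. Examples are the Frank-Wolfe method, simplicial decomposition (Lawphongpanich and Hearn [12]) and the algorithms of Marcotte [13].

Marcotte treats monotone mappings with Lipschitz Jacobian on polyhedra. His analysis gives a gap of $\varepsilon$ after $O(1/\varepsilon)$ line searches. It bounds the number of linear programs preceding each search only by the number of extreme points, although he expects few to be needed when the equilibrium involves few extreme points. We ask how much could be gained by choosing the trial flows in the best possible way.

If linear programs may be solved at arbitrary cost vectors, cutting-plane techniques apply: see Grötschel, Lovász and Schrijver [5], Nemirovski, Onn and Rothblum [14], and Cox, Juditsky and Nemirovski [4]. Less is known at actual costs. Hough [9] proves convergence of the Frank-Wolfe method for monotone $C^1$ mappings. Under coercivity assumptions, Harks [7] and Harks and Prochno [8] obtain rates $O(1/k)$, with instance-dependent and smoothed constants respectively. For zero-sum games, Zhang and Sandholm [15] show that the double oracle method can take exponentially many iterations, and interior choices of its trial point are studied in [10].

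We construct an affine example, whose equilibrium is a single extreme point, on which every actual-cost method needs $\Omega(n\log(1/\varepsilon))$ rounds for small $\varepsilon$. We then show that this order is attained for all Lipschitz monotone mappings, and that polynomially many linear programs suffice in total. The upper bounds need no strong monotonicity, differentiability or polyhedrality. We know of no earlier bound polynomial in $n$ and $\log(1/\varepsilon)$ for actual-cost methods on this class of mappings.

The sections cover, in order:

1. The class of methods and the results.
2. The lower bound.
3. A homogenized gap function.
4. Two algorithms.
5. Their convergence.
6. The practical scope of the results.

## 1. FORMULATION OF THE PROBLEM

We write $|\cdot|$ for the Euclidean norm and $B$ for the closed unit ball. Let $\Phi\subset R^n$ be convex and compact, and let $x^0\in\Phi$ be given. An equilibrium is a point $x\in\Phi$ with $(x-u)^TF(x)\le0$ for all $u\in\Phi$. As in [13], put

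$$g(x)=\max_{u\in\Phi}(x-u)^TF(x),\qquad \Gamma(x)=\arg\min_{u\in\Phi}u^TF(x).$$

**Definition 1.1.** The problem is *normalized* if $\Phi\subset x^0+B$, the mapping $F$ is monotone and 1-Lipschitz on $x^0+B$, and $|F(x^0)|\le1$.

A problem with radius $D$ and Lipschitz constant $L$ is normalized by a change of scale that divides the gap by $LD^2+D|F(x^0)|$.

**Definition 1.2.** A *call* at $x$ returns an arbitrary point of $\Gamma(x)$. The *current hull* $P$ is the convex hull of $x^0$ and all points returned so far. An *actual-cost method* makes calls only at points of $P$, and its output lies in $P$. A *round* is a set of calls whose points all lie in the hull available before the round.

Both algorithms of [13], with stepsizes at most one, are actual-cost methods. Our lower bound holds even if the method knows $F$ and $\Phi$ and makes infinitely many calls per round. Our algorithms are deterministic, know $F$, and learn about $\Phi$ only through calls.

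**Theorem 1.1.** Let $k\ge1$.

i) Let $n\ge8$ and $m=\lfloor(n-5)/3\rfloor$. There is a normalized problem in $R^n$, with $F$ affine and $\Phi$ a polytope, whose only equilibrium is an extreme point, and on which the output $x$ of any actual-cost method after $k$ rounds satisfies
$$g(x)\ge \frac{625^{-(k+1)/m}}{160\,m}.$$

ii) There is an actual-cost method with finitely many calls per round whose output after $k$ rounds satisfies, on every normalized problem in $R^n$,
$$g(x)\le144\,k\,2^{-k/(n+1)}.$$

Suppose $n\ge8$ and $\varepsilon\le(160n)^{-2}$. By (i), guaranteeing a gap of $\varepsilon$ requires $625^{(k+1)/m}\ge\varepsilon^{-1/2}$, where $m\ge n/10$. With (ii), this shows that the optimal number of rounds is $\Theta(n\log(1/\varepsilon))$.

**Theorem 1.2.** For $0<\varepsilon\le1/2$, there is an actual-cost method that finds a point with $g(x)\le\varepsilon$ on every normalized problem in $R^n$, using $O(n^9\log^5(n/\varepsilon))$ calls.

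All implicit constants are absolute. We shall use the standard fact that a continuous monotone variational inequality (VI) on a nonempty convex compact set has a nonempty convex solution set.

## 2. A LOWER BOUND

We build a sequence of points in which mixtures of the first $j$ can reveal nothing beyond the next one. This mechanism is that of the "bigger-number game" of [15]. The task here is to obtain arbitrarily long sequences in dimension $n$, with a gap that loses only a constant factor every $m$ points.

**Example 2.1.** Let $S=\lfloor(k+1)/m\rfloor$ and $\nu=m(S+1)$, so that $\nu>k+1$. Write each index $a\in\{1,\dots,\nu\}$ as $a=sm+i$, with *stage* $s\in\{0,\dots,S\}$ and $1\le i\le m$. With $t=5^{-s}$ and $e_i$ the $i$th unit vector of $R^m$, set

$$v^a=(1,\,t,\,t^3,\,t^4;\ te_i,\ t^2e_i,\ t^3e_i)\in R^{3m+4}.$$

Let $J_0$ and $J_1$ be the antidiagonal matrices whose entries, from the top row down, are $(1,2,-2,-1)$ and $(-1,5,-1)$. Let $W$ be the $m\times m$ matrix with $W_{ij}=\operatorname{sign}(i-j)$. Then $J=J_0\oplus(J_1\otimes W)$ is skew-symmetric and has norm at most $5m$. Put $\mu=625^{-S}$ and

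$$u^a=\tfrac14\,(v^a,\ a/\nu),\qquad \Phi=\operatorname{conv}\{u^1,\dots,u^\nu\},\qquad x^0=u^1,$$

$$F(x',x'')=\Big(-\frac{Jx'}{5m},\ \frac{\mu}{40m}\Big),\qquad x'\in R^{3m+4},\ x''\in R.$$

Add zero coordinates if $3m+5<n$. The problem is normalized, since $|u^a-u^1|\le\sqrt{10}/4$ and $|F(u^1)|\le\sqrt7/4+1/40$.

Define $M(a,b)=(v^a)^TJv^b$. Then

$$(u^a)^TF(u^b)=\frac1{80m}\Big(-M(a,b)+\frac{\mu a}{2\nu}\Big).\tag{2.1}$$

**Lemma 2.1.** For fixed $b$, the numbers $M(a,b)$ with $a>b$ are nonincreasing in $a$ and at least $\mu$.

*Proof.* Let $a=sm+i$, $b=s'm+j$ and $z=5^{s'-s}$. Multiplying out gives

$$625^{s'}M(a,b)=1+2z-2z^3-z^4-\operatorname{sign}(i-j)\,z(1-5z+z^2).$$

If $s=s'$ and $i>j$, the right side equals 3.

If $s>s'$, then $z\le1/5$ and $z(1-5z+z^2)>0$. The right side is therefore nonincreasing in $i$. It lies between

$$1+z+5z^2-3z^3-z^4>1+z\qquad\text{and}\qquad 1+3z-5z^2-z^3-z^4<1+3z.$$

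These values are between 1 and 3. They also exceed all values of the following stage, which are below $1+3z/5$. Finally, $625^{-s'}\ge\mu$. □

*Proof of Theorem 1.1(i).* Let $P_j=\operatorname{conv}\{u^1,\dots,u^j\}$ with $j<\nu$, and let $x\in P_j$. Since $F$ is affine, (2.1) and Lemma 2.1 show that $(u^a)^TF(x)$ is strictly increasing for $a\ge j+1$. Hence $\Gamma(x)\subset P_{j+1}$. By induction, the hull after $k$ rounds lies in $P_{k+1}$.

Skew-symmetry gives $x^TF(x)\ge0$ on $\Phi$. For $x\in P_{k+1}$ we obtain

$$g(x)\ge-(u^{k+2})^TF(x)\ge\frac{\mu-\mu/2}{80m}=\frac{\mu}{160m}.$$

It remains to identify the equilibrium. We have $M(\nu,\nu)=0$ and $M(a,\nu)\le-\mu$ for $a<\nu$. Thus $\Gamma(u^\nu)=\{u^\nu\}$, and $u^\nu$ is both an extreme point and an equilibrium. Any equilibrium $x$ satisfies
$$(x-u^\nu)^TF(u^\nu)\le(x-u^\nu)^TF(x)\le0,$$
so $x=u^\nu$. □

## 3. PROPERTIES OF THE HOMOGENIZED GAP FUNCTION

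From now on the problem is normalized, $x^0=0$ and $N=n+1$. Write $\hat x=(x,1)$ and $K=\{\tau\hat x:\tau>0,\ |x|\le1\}$. We use the homogenization of Andersen and Ye [1]. For $X=\tau\hat x\in K$, let

$$G(X)=\tau\big(F(x),\,-x^TF(x)\big),\qquad H(X)=\max_{u\in\Phi}\big(-\hat u^TG(X)\big)=\tau g(x).$$

Our algorithms make $\tau$ large while keeping $H$ under control.

**Lemma 3.1.** On $K$, the mapping $G$ is monotone and 8-Lipschitz. The functions $\hat u^TG$, for $u\in\Phi$, and $H$ are 11-Lipschitz.

*Proof.* For $X=\tau\hat x$ and $Y=\sigma\hat y$,

$$(X-Y)^T(G(X)-G(Y))=\tau\sigma\,(x-y)^T(F(x)-F(y))\ge0.$$

On $B$, the mapping $x\mapsto G(\hat x)$ is bounded by $\sqrt8$ and is $\sqrt{10}$-Lipschitz. Also $\tau|x-y|\le\sqrt2\,|X-Y|$. From
$$G(X)-G(Y)=\tau(G(\hat x)-G(\hat y))+(\tau-\sigma)G(\hat y)$$
we get the Lipschitz constant $\sqrt{20}+\sqrt8<7.4$. The other claims follow from $|\hat u|\le\sqrt2$. □

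Fix $0<\zeta\le1/2$. Let $e=(0,1)$, and let $C=\{t\hat u:t\ge0,\ u\in P\}$ be the cone over the current hull.

**Definition 3.1.** A *state* is a pair $(X,Q)$, where $Q\subset R^N$ is a convex body symmetric about the origin and
$$X+Q\subset e+C+\zeta B.$$
We write $\tau$ for the last coordinate of $X$, and $\|\cdot\|_Q$ for the norm with unit ball $Q$.

The pair $(e,\zeta B)$ is a state, and $H(e)\le1$. A state remains a state when the hull grows.

**Lemma 3.2.** Let $(X,Q)$ be a state.

i) $X+Q\subset K$ and $Q\subset2\tau B$.

ii) For any $Y\in X+Q$, one call at a point of $P$ yields $u$ with $-\hat u^TG(Y)\ge H(Y)-22\zeta$.

iii) Without further calls, one can find $x\in P$ with $g(x)\le2(H(X)+11\zeta)/\tau$.

*Proof.* Each $Y\in X+Q$ lies within $\zeta$ of a point $Y'=(tp,1+t)$ with $p\in P$ and $t\ge0$. Since $t+\zeta\le1+t-\zeta$, we have $Y\in K$. For $q\in Q$, both $X\pm q$ lie in $K$, so
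$$2|q|\le|X+q|+|X-q|\le2\sqrt2\,\tau.$$
This proves (i).

We have $Y'=(1+t)\hat x$ with $x=tp/(1+t)\in P$. A call at $x$ returns $u$ with $-\hat u^TG(Y')=H(Y')$, and Lemma 3.1 gives (ii).

For (iii), take $Y=X$ and use $1+t\ge\max(1,\tau-\zeta)\ge\tau/2$. □

We refer to the operation in (ii) as a *call for* $Y$.

**Lemma 3.3.** i) Let $(X,Q)$ be a state, $0\le\alpha<1$, $q\in\alpha Q$ and $v_1,\dots,v_r\in C$. Then the following pair is a state:

$$X^+=X+q+\sum_iv_i,\qquad Q^+=(1-\alpha)Q+\sum_i[-v_i,v_i].\tag{3.1}$$

ii) For any symmetric convex body $Q$ and any vector $v$,
$$\operatorname{vol}(Q+[-v,v])\ge(1+\|v\|_Q)\operatorname{vol}Q.$$

*Proof.* For (i), observe that $X^++Q^+\subset X+Q+\sum_i[0,2v_i]$. For (ii), let $v\neq0$. Each chord of $Q$ parallel to $v$ has length at most $2|v|/\|v\|_Q$, and adding the segment lengthens it by $2|v|$. Integrate over these chords. □

## 4. TWO ALGORITHMS

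Marcotte's Proposition 2.1 finds a descent direction for $g$ by mixing points of $\Gamma(x)$. The first algorithm uses a finite-step version of this idea. Its step ends on the boundary of the region $X+Q$ in which calls are available, and is then added to that region.

**Algorithm A** (few rounds)

1. Set $\zeta=1/2$ and $(X,Q)=(e,\zeta B)$.
2. In one round, make a call for each point of a finite $(\zeta/22)$-net of $X+Q$. Let $U$ be the set of answers, and let $D=\operatorname{conv}\{\hat u:u\in U\}$.
3. Find $t>0$ and a solution $z$ of the VI for $G(X+\cdot)$ on $tD$ such that $\|z\|_Q=1$.
4. Set $X\leftarrow X+z$ and $Q\leftarrow Q+[-z,z]$. After $k$ rounds, output the point of Lemma 3.2(iii). Otherwise return to 2.

To prove Theorem 1.2, we must replace the net by polynomially many calls. Two difficulties arise. The cost vectors $G(X+Q)$ need not form a convex set. Moreover, a call returns the most violated of the constraints $-\hat u^TG\le\ell$, and its violation may be negligible after division by $\|\hat u\|_Q$. The next proposition overcomes both, because its oracle may return any violated constraint.

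**Proposition 4.1.** Let $0<\gamma\le1/2$, $\omega=\gamma^2/1024$ and $0<\xi\le R$. Let $\pi:B\to R^N$ be a known continuous monotone mapping with $\pi(0)=0$ and $|\pi|\le R$. Let $\mathcal W$ be an unknown nonempty family of *constraints*
$$s(y)=b+d^Ty,\qquad |d|=1,\quad 0\le b\le R,$$
and put $V(y)=\sup_{s\in\mathcal W}(-s(y))$.

Suppose that an oracle, given $z\in B$, returns some $s\in\mathcal W$ such that
$$s(\pi(z))\ge0\ \Longrightarrow\ V(\pi(z))\le\xi.$$

Then $O\big(N\gamma^{-2}\log^4(R/(\gamma\xi))\big)$ oracle queries suffice to find $z\in B$, gradients $d_i$ of returned constraints, and weights $\omega_i\ge0$ such that

$$\sum_i\omega_i=\omega,\qquad\Big|z-\sum_i\omega_id_i\Big|\le12\gamma\omega,\qquad V(\pi(z))\le36\,\xi/\gamma.\tag{4.1}$$

The proof is given in Section 5. The second algorithm uses the parameters

$$T=\frac6\varepsilon,\quad\gamma=\frac1{100N^{3/2}},\quad\omega=\frac{\gamma^2}{1024},\quad\delta=\frac{c_0}{(NT)^5},\quad\zeta=\frac{\gamma\delta^2}{200\sqrt N\,T},$$

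where $c_0\in(0,1)$ is a sufficiently small absolute constant.

**Algorithm B** (few calls)

1. Set $(X,Q)=(e,\zeta B)$ and $\ell=1$.

2. If $\tau>T$, output the point of Lemma 3.2(iii) and stop.

3. Choose a symmetric positive definite matrix $A$ with $AB\subset Q\subset\sqrt N\,AB$, which exists by John's theorem [11]. Define
$$\pi(z)=A\big(G(X+Az)-G(X)\big),\qquad s_u(y)=\frac{\ell+\hat u^TG(X)+\hat u^TA^{-1}y}{|A^{-1}\hat u|}\quad(u\in\Phi).$$

4. Apply Proposition 4.1 with $R=32T^2$ and $\xi=44\zeta T$. To answer a query $z$, make a call for $X+Az$ and return the corresponding $s_u$. Let $z,d_i,\omega_i$ be the result.

5. Make one more call for $X+Az$, with answer $u$.

   a. If $\|\hat u\|_Q\ge1/\delta$, set $X\leftarrow X+\delta\hat u$ and $Q\leftarrow Q+[-\delta\hat u,\delta\hat u]$.

   b. Otherwise apply (3.1) with $v_i=\omega_iAd_i$, $q=Az-\sum_iv_i$ and $\alpha=12\gamma\omega$. The new centre is $X+Az$.

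6. Set $\ell\leftarrow\ell+16\delta$ and return to 2.

## 5. CONVERGENCE ANALYSIS

In both algorithms the volume of $Q$ grows geometrically, which forces $\tau$ to grow by Lemma 3.2(i). A similar count of volume increases underlies the barycentric spanners of Awerbuch and Kleinberg [2].

*Proof of Theorem 1.1(ii).* We first show that step 3 of Algorithm A is possible. For $t>0$, the solution set $Z(t)$ of the VI on $tD$ is nonempty and convex. The correspondence $Z$ is locally bounded and has a closed graph.

For small $t$ we have $Z(t)\subset Q$, while $Z(t)\cap Q=\emptyset$ for $t>2\tau$. Let $t^*=\sup\{t:Z(t)\cap Q\ne\emptyset\}$. Taking limits shows that $Z(t^*)$ contains a point with $\|z\|_Q\le1$ and a point with $\|z\|_Q\ge1$. By convexity, it contains one with $\|z\|_Q=1$.

Let $t$ and $z$ be as in step 3. The VI and monotonicity give

$$t\min_{u\in U}\hat u^TG(X+z)=z^TG(X+z)\ge z^TG(X)\ge-tH(X).$$

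The point $X+z$ lies within $\zeta/22$ of a point of the net. Lemmas 3.1 and 3.2(ii) therefore yield

$$H(X+z)\le\max_{u\in U}\big(-\hat u^TG(X+z)\big)+23\zeta\le H(X)+23\zeta.$$

Since $z\in C$, Lemma 3.3 shows that step 4 produces a state and at least doubles the volume. After $k$ rounds we have $H(X)\le1+23\zeta k$ and $2\tau\ge\zeta\,2^{k/N}$. With $\zeta=1/2$, Lemma 3.2(iii) gives $g(x)\le144\,k\,2^{-k/N}$. □

The proof of Proposition 4.1 uses two known tools, whose proofs we include. The first is a local form of the transportation formula and Brøndsted-Rockafellar property for monotone operators (Burachik, Sagastizábal and Svaiter [3]). The second is an accuracy certificate in the sense of [14]. The symbol $E$ denotes an average with finitely many weights.

**Lemma 5.1.** Let $\pi$ be continuous and monotone on $B$. Given a finite distribution of points $z\in\frac12B$, put
$$\bar z=Ez,\qquad \bar\pi=E\pi(z),\qquad \sigma=E(z-\bar z)^T(\pi(z)-\bar\pi).$$
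If $z'$ is an independent copy of $z$, then

$$\sigma=\tfrac12E(z-z')^T(\pi(z)-\pi(z'))\ge0.\tag{5.1}$$

For each $0<r\le1/2$ there is $z^*$ with $|z^*-\bar z|\le r$ and $|\pi(z^*)-\bar\pi|\le\sigma/r$.

*Proof.* Identity (5.1) follows by expansion. Let $z^*$ solve the VI for $\pi-\bar\pi$ on $\bar z+rB$. Then $\bar\pi-\pi(z^*)$ is in the normal cone to this ball at $z^*$, so

$$r|\pi(z^*)-\bar\pi|=-(z^*-\bar z)^T(\pi(z^*)-\bar\pi)=\sigma-E(z^*-z)^T(\pi(z^*)-\pi(z))\le\sigma.\qquad\square$$

**Lemma 5.2.** Suppose a procedure assigns to any $y\in\rho B\subset R^N$ a vector $c$ with $|c|\le1$. Let $0<\eta\le\rho$. After $O(N\log(2\rho/\eta))$ uses of the procedure, one can find a distribution on the resulting pairs $(y,c)$ such that
$$E\,c^Ty+\rho|Ec|\le\eta.$$

*Proof.* Start with the body $\rho B$. At step $j$, let $y_j$ be its centre of gravity and keep the part where $c_j^T(y-y_j)\le0$. If $c_j=0$, that pair alone suffices. Otherwise the volume is multiplied by at most $1-\exp(-1)$, by Grünbaum's theorem [6].

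Put $\alpha=\eta/(2\rho)$, and stop when the volume is below $\alpha^N\operatorname{vol}(\rho B)$. For every $y\in\rho B$, some point of $(1-\alpha)y+\alpha\rho B$ has then been cut off. Hence $\min_jc_j^T(y_j-y)\le2\alpha\rho=\eta$. The minimax theorem gives weights with $E\,c_j^T(y_j-y)\le\eta$ for all $y\in\rho B$, which is the claim. □

*Proof of Proposition 4.1.* The function $V$ is convex and 1-Lipschitz, and $V(0)\le0$. Put $\kappa=\gamma/32$, so that $\omega=\gamma\kappa/32$. For $\rho>0$ define the compact set

$$S_\rho=\{\pi(z):|z|\le\kappa,\ |\pi(z)|\le\rho\}.$$

**a. Choice of scale.** We maintain a scale $\rho$ and a convex combination $\bar s$ of returned constraints such that

$$\bar s\le4\gamma\rho\quad\text{on }S_\rho.\tag{5.2}$$

Initially $\rho=64R/\gamma$, and $\bar s$ is the answer to an arbitrary query. While $\rho>64\xi/\gamma$, consider

$$\mathcal A=\{y\in\operatorname{conv}S_\rho:\ s(y)\ge2\gamma\rho\text{ for every constraint }s\text{ returned so far}\}.$$

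If $\mathcal A$ is empty, the minimax theorem gives a convex combination of returned constraints that is below $2\gamma\rho$ on $S_\rho$. We take it as $\bar s$ and halve $\rho$. This preserves (5.2).

If $\mathcal A$ is not empty, let $y^\circ$ be its point of least norm, and make an *attempt* as described in parts b to d. The attempt is abandoned as soon as a returned constraint has $s(y^\circ)<\gamma\rho$, and $\mathcal A$ is then recomputed.

After an abandoned attempt, the new $y^\circ$, if there is one, lies in the old $\mathcal A$ at distance more than $\gamma\rho$ from the old $y^\circ$. Thus $|y^\circ|^2$ increases by at least $\gamma^2\rho^2$. As in the usual perceptron argument, there are at most $1+\gamma^{-2}$ attempts at each scale.

If we reach $\rho\le64\xi/\gamma$, we make a *last attempt*, which uses no queries. Throughout, $\xi\le\gamma\rho/32$. We show that any completed attempt yields (4.1).

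**b. Finding a substantially violated constraint.** Let $|z|\le\kappa$ and $|\pi(z)|\le\rho$. We describe a test that returns either $v=0$, or a constraint $s$ with $v=-s(\pi(z))>0$. In both cases,

$$V(\pi(z))\le8v/\gamma+2\xi.\tag{5.3}$$

For $\theta=1,\frac12,\frac14,\dots$, consider $y_\theta=(1-\theta)\pi(z)+\theta y^\circ$. It is the average of $\pi$ over a distribution on $\kappa B$ that gives weight at least $1-\theta$ to $z$ and on which $|\pi|\le\rho$. Two independent samples differ with probability at most $2\theta$, so (5.1) gives $\sigma\le4\theta\kappa\rho$. Lemma 5.1 with $r=1/2$ provides $z_\theta\in B$ such that

$$|\pi(z_\theta)-y_\theta|\le\theta\gamma\rho/4,\qquad\text{and hence}\qquad|\pi(z_\theta)-\pi(z)|\le3\theta\rho.$$

Query $z_\theta$, and let $s$ be the answer.

If $s(\pi(z_\theta))\ge0$, then $V(\pi(z))\le\xi+3\theta\rho$. When $3\theta\rho\le\xi$ we stop with $v=0$, and (5.3) holds. Otherwise we halve $\theta$.

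If $s(\pi(z_\theta))<0$, we stop and return $s$. Unless the attempt is abandoned, $s(y^\circ)\ge\gamma\rho$, so

$$(1-\theta)\,s(\pi(z))+\tfrac34\theta\gamma\rho<0.$$

It follows that $\theta<1$ and $v>\frac34\theta\gamma\rho$. The preceding query, at $2\theta$, showed that $V(\pi(z))\le\xi+6\theta\rho$. This gives (5.3).

In the last attempt we omit the test and always set $v=0$. Inequality (5.3) is not used in that case.

**c. A cutting-plane run.** Let $a$ be the gradient of $\bar s$, so that $|a|\le1$. Put $\beta=20\gamma\omega/\rho$ and fix $\varphi\in[0,\omega]$.

Given $y\in\rho B$, let $z$ solve the VI for $\pi-y$ on $\kappa B$. Then $y-\pi(z)$ is a nonnegative multiple of $z$. Since $z^T\pi(z)\ge0$, we have

$$\pi(z)^T(y-\pi(z))\ge0\qquad\text{and so}\qquad|\pi(z)|\le|y|\le\rho.$$

Apply the test to $z$. Let $d$ be the gradient of the constraint it returns, or $d=0$ if $v=0$. Set

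$$w=\varphi a+\tfrac\kappa2d,\qquad c=z-w+\beta\pi(z).$$

Then $|w|\le\kappa$ and $|c|\le1$. The VI gives $(z-w)^T(y-\pi(z))\ge0$, so $c^Ty\ge c^T\pi(z)$. Lemma 5.2 with $\eta=\omega\xi$ therefore produces a distribution on the records $(\varphi,z,v,d,w,c)$ with

$$E\,c^T\pi(z)+\rho|Ec|\le\omega\xi.\tag{5.4}$$

**d. Adjusting the total weight.** Call $E\varphi+\frac\kappa2\Pr(v>0)$ the *mass* of a distribution. The vector $Ew$ is a nonnegative combination of gradients of returned constraints, with total weight equal to the mass.

A run with $\varphi=\omega$ has mass at least $\omega$. For $\varphi=0$ we use the single record whose entries are all zero. It has mass zero and satisfies (5.3) and (5.4).

Bisection on $\varphi$ now gives two distributions, one of mass below $\omega$ and one of mass at least $\omega$, whose values of $\varphi$ differ by at most $\omega\xi/\rho$. This requires no continuity or monotonicity of the mass. Mix the two so that the mass is exactly $\omega$. The mixture still satisfies (5.4), and

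$$\Pr(v>0)\le2\omega/\kappa=\gamma/16.\tag{5.5}$$

**e. Estimates for the mixture.** Write $\pi$ for $\pi(z)$, and define $\bar z,\bar\pi,\sigma$ as in Lemma 5.1. The constant terms of the constraints are nonnegative. Hence $d^T\pi\le0$, and $a^T\pi\le4\gamma\rho$ by (5.2). Since $z^T\pi\ge0$, inequality (5.4) gives

$$\beta E|\pi|^2\le4\gamma\rho\omega+\omega\xi\le5\gamma\rho\omega.$$

Thus $E|\pi|^2\le\rho^2/4$. In particular $|\bar\pi|\le\rho/2$ and $E|\pi-\bar\pi|\le\rho/2$.

Subtracting $(Ec)^T\bar\pi$ in (5.4) gives $E\,c^T(\pi-\bar\pi)+\frac\rho2|Ec|\le\omega\xi$. Expand $c$ and drop the nonnegative term $\beta E|\pi-\bar\pi|^2$ to obtain

$$\sigma+\tfrac\rho2|Ec|\le\omega\xi+E\,\varphi a^T(\pi-\bar\pi)+\tfrac\kappa2E\,d^T(\pi-\bar\pi).\tag{5.6}$$

The second term on the right is at most $\omega\xi$, because $\pi-\bar\pi$ has mean zero and $\varphi$ varies by at most $\omega\xi/\rho$.

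For a record with $v>0$ and constraint $s$,
$$d^T(\pi-\bar\pi)=s(\pi)-s(\bar\pi)\le-v+V(\bar\pi).$$
By (5.3) and convexity, $V(\bar\pi)\le8Ev/\gamma+2\xi$. Using (5.5), the third term on the right of (5.6) is at most

$$\frac\kappa2\Big[-Ev+\frac\gamma{16}\Big(\frac{8Ev}\gamma+2\xi\Big)\Big]=-\frac\kappa4Ev+2\omega\xi.$$

This bound also holds in the last attempt, where $d=0$ and $v=0$. In all cases,

$$\sigma+\tfrac\kappa4Ev+\tfrac\rho2|Ec|\le4\omega\xi.$$

Each term on the left is nonnegative. Consequently

$$\sigma\le4\omega\xi,\qquad Ev\le\gamma\xi/2,\qquad|Ec|\le8\omega\xi/\rho\le\gamma\omega/4.$$

In an ordinary attempt this gives $V(\bar\pi)\le6\xi$. In the last attempt, $V(\bar\pi)\le|\bar\pi|\le32\xi/\gamma$.

Apply Lemma 5.1 with $r=\gamma\omega$. The resulting point satisfies $V(\pi(z^*))\le V(\bar\pi)+4\xi/\gamma\le36\xi/\gamma$. Since $\bar z-Ew=Ec-\beta\bar\pi$,

$$|z^*-Ew|\le\gamma\omega+\gamma\omega/4+10\gamma\omega\le12\gamma\omega.$$

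This is (4.1).

**f. Number of queries.** Put $\Lambda=\log(R/(\gamma\xi))$. There are $O(\Lambda)$ scales and $O(\gamma^{-2})$ attempts per scale. An attempt makes $O(\Lambda)$ runs, a run makes $O(N\Lambda)$ tests, and a test makes $O(\Lambda)$ queries. □

*Proof of Theorem 1.2.* Consider an iteration of Algorithm B that starts from a state with $\tau\le T$ and $H(X)\le\ell\le2$.

**1. Proposition 4.1 applies.** By Lemma 3.2(i), $\|A\|\le2T$, so $|A^{-1}\hat u|\ge1/(2T)$ for every $u\in\Phi$. The mapping $\pi$ is continuous and monotone, vanishes at 0, and is bounded by $8\|A\|^2\le32T^2$.

The constant term of $s_u$ is nonnegative because $H(X)\le\ell$. It is at most $2T(2+4T)\le32T^2$, because $|\hat u^TG(X)|\le4\tau$. Moreover,

$$s_u(\pi(z))=\frac{\ell+\hat u^TG(X+Az)}{|A^{-1}\hat u|}.\tag{5.7}$$

If this is nonnegative for the returned $u$, Lemma 3.2(ii) gives $H(X+Az)\le\ell+22\zeta$. Then $V(\pi(z))\le44\zeta T=\xi$, as required.

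**2. The bound on $H$ is preserved.** In case 5a, Lemma 3.1 gives $H(X+\delta\hat u)\le\ell+16\delta$. In case 5b we have $|A^{-1}\hat u|\le\sqrt N\,\|\hat u\|_Q<\sqrt N/\delta$. By (4.1), (5.7) and Lemma 3.2(ii),

$$H(X+Az)\le\ell+\frac{36\,\xi\sqrt N}{\gamma\delta}+22\zeta\le\ell+16\delta.$$

**3. The volume grows.** In case 5a, Lemma 3.3 gives a state with at least twice the volume.

In case 5b, each $v_i$ is a nonnegative multiple of $\hat u$ for some returned $u$, so $v_i\in C$. Also $q\in\alpha AB\subset\alpha Q$ by (4.1). The new pair is therefore a state.

We have $\omega_i/\sqrt N\le\|v_i\|_Q\le\omega_i$. Add the segments to $(1-\alpha)Q$ one at a time. Every intermediate body lies in $2Q$, so the $i$th segment multiplies the volume by at least $1+\omega_i/(2\sqrt N)$. With $h=\omega/\sqrt N$,

$$\frac{\operatorname{vol}Q^+}{\operatorname{vol}Q}\ge(1-N\alpha)(1+h/2)=(1-0.12h)(1+h/2)\ge\exp(h/4).$$

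**4. Termination.** As long as $\tau\le T$, we have $\operatorname{vol}Q\le(2T/\zeta)^N\operatorname{vol}(\zeta B)$. Provided that $\ell$ stays at most 2, the number of iterations is therefore at most

$$I=1+\frac{4N^{3/2}}\omega\ln\frac{2T}\zeta=O\big(N^{9/2}\log(NT/c_0)\big).$$

Since $\delta=c_0(NT)^{-5}$, a sufficiently small absolute $c_0$ ensures $16\delta I\le1$. Thus $\ell$ does stay at most 2 until termination. By Lemma 3.2(iii), the output has gap at most $2(2+11\zeta)/T\le\varepsilon$.

Each iteration makes $O(N^4\log^4(NT))$ calls. The total is $O(N^{17/2}\log^5(NT))$, which proves the theorem. □

## 6. IMPLEMENTATION CONSIDERATIONS

In Example 2.1 the equilibrium consists of one extreme point, yet the number of points that must be generated can be arbitrarily large in fixed dimension. Sparsity of the equilibrium therefore cannot by itself bound the work of an actual-cost method on general polytopes. We do not claim that the example is the flow polytope of a network with $O(n)$ arcs.

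In traffic assignment, $n$ may be taken to be the number of arcs, and a call is an all-or-nothing assignment. If the arc costs extend to a monotone Lipschitz mapping on a ball containing the feasible flows, the upper bounds apply independently of the number of paths. All shortest paths are computed at the costs of feasible flows, so no artificial negative arc costs are introduced.

Both algorithms are meant to establish what is possible with few linear programs. The net in Algorithm A may be very large. Algorithm B uses centres of gravity, auxiliary VIs and the sets $\operatorname{conv}S_\rho$, and we give no bound on the cost of computing them. The exponents in Theorem 1.2 have not been optimized. Whether $O(n\log(n/\varepsilon))$ individual calls suffice remains open.
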